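# Recovering Conditional Distributions from Selection Bias with External Data: A Complete Criterion and Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bareinboim, Tian and Pearl characterized the conditional distributions that can be recovered from a selection-biased sample alone. For the case where unbiased external data are also available, they gave only sufficient conditions. We extend their characterization to external data, under arbitrary hidden confounding. Our criterion takes polynomial time and is necessary and sufficient whenever the external data cover all or none of the measured ancestors of the selection node. We then show that "all" cannot be relaxed to "all but one". If the external data omit only the outcome and one covariate, recoverability of $P(y|\mathbf x)$ is undecidable, and no sound effective system of rules derives all the recoverable cases.

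## Introduction

When entry into a study depends on the attributes of the units, the data describe the selected subpopulation. Writing $\mathbf M$ for the measured variables and $S=1$ for entry, the analyst has $P(\mathbf M|S=1)$ and wants a population quantity $P(y|\mathbf x)$. Bareinboim, Tian and Pearl (2014), henceforth BTP, proved that the biased data determine this quantity exactly when $\mathbf X$ d-separates $Y$ from $S$.

A census often supplies the unbiased distribution of some variables $\mathbf T$ as well. BTP's Theorem 2 then gives recoverability if $\mathbf X\cup\mathbf C$ separates $Y$ from $S$ for some $\mathbf C$ with $\mathbf X\cup\mathbf C\subseteq\mathbf T$. They left the characterization of this case open.

Separation does not capture it. Consider the graph
$$X\to Y,\qquad Y\leftrightarrow Z\leftrightarrow S,\qquad Z\to Z'\to S, \tag{1}$$
where bidirected edges denote hidden common causes and $\mathbf T=\{X,Z,Z'\}$. No measured set separates $Y$ from $S$. Yet for any $z'$, $P(y|x)$ is proportional in $y$ to $\sum_z P(x,y,z,z'|S=1)/P(z'|z)$. We ask how far a complete test can be carried once external data are admitted.

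### Related work and our contributions

Three lines of work bear on this question. The first develops recovery procedures. Correa, Tian and Bareinboim (2018) characterized recovery by covariate adjustment. The same authors (2019) gave a more general algorithm that uses external data, with no completeness theorem for that setting. Tikka, Hyttinen and Karvanen (2021) search over derivations from arbitrary sources.

The second line changes the assumptions. Evans and Didelez (2015) study generic recovery, and Qiu et al. (2026) restrict the classes of distributions. We keep BTP's definition.

The third line establishes limits. Kivva, Novik and Kiyavash (2026) show that the do-calculus is incomplete for identification from three unbiased marginals, which does not exclude other complete methods. Conditional independence implication is undecidable (Li 2023; Kühne and Yashfe 2022), even when the premises are two graphs (Li 2024). Our problem has a single graph and positive distributions, and we do not use these results.

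We address two problems:

1. **The external data cover all or none of the measured ancestors of $S$.** Theorem 1 gives a complete polynomial-time criterion. BTP's completeness theorem concerns the case $\mathbf T=\emptyset$.
2. **The external data miss one of these ancestors.** Theorem 2 shows that recoverability is undecidable. The general problem posed by BTP therefore has no algorithmic solution.

Several ingredients come from earlier work. Sufficiency in Theorem 1 uses the factorization of Tian and Pearl (2002), in the manner of Correa, Tian and Bareinboim (2019). The counterexamples adapt the parity models of Shpitser and Pearl (2006) and the perturbations of Evans (2018). Theorem 2 uses Post's (1947) encoding of machines, and reversible bit flips in the spirit of Hearn and Demaine (2005). Exchanging parts of two models one at a time also appears in Kivva, Novik and Kiyavash (2026).

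## Recoverability with All or None of the Causes of Selection

Let $G$ be an acyclic graph with directed and bidirected edges on $\mathbf M\cup\{S\}$, where $S$ is binary and childless. Each bidirected edge stands for a hidden root with two children. A *model* is a Bayesian network on this structure, with finite state spaces of any size. Throughout, $\mathbf T,\mathbf X\subseteq\mathbf M$ and $Y\in\mathbf M\setminus\mathbf X$.

**Definition 1 (s-Recoverability; BTP).** $P(y|\mathbf x)$ is *s-recoverable* if any two models with $P_1(\mathbf M|S=1)=P_2(\mathbf M|S=1)>0$ and $P_1(\mathbf T)=P_2(\mathbf T)$ agree on $P(y|\mathbf x)$.

The *districts* of a node set $D$ are the components of the bidirected part of $G[D]$. Put $D^+=D\cup Pa(D)$. Let $Q[D]$ be the distribution of $D$ when the rest of $\mathbf M$ is set by intervention. It is a function of $D^+$, and we always evaluate it at $S=1$. We use three facts from Tian and Pearl (2002).

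- **(Q1)** $Q[D]$ is the product of $Q[E]$ over the districts $E$ of $D$.
- **(Q2)** If $D'$ is ancestral in $G[D]$, then $Q[D']=\sum_{D\setminus D'}Q[D]$.
- **(Q3)** For a topological order of $G[D]$ and a district $E$ of $D$, $Q[E]=\prod_{v\in E}Q[D_{\le v}]/Q[D_{<v}]$.

All our counterexamples come from one construction. Fix a positive product distribution $\mu=\prod_v\mu_v$ on the nodes. A *pattern* $\delta$ is a bidirected-connected set of nodes, together with a factor $\phi_{\delta,v}(v,pa_v)$ for each member $v$. Each factor must have $\mu_v$-mean zero for every $pa_v$. Put $\tau_\delta=\prod_v\phi_{\delta,v}$. A *sign* is a variable with values $\pm1$.

**Lemma 1.** *Given finitely many patterns and sufficiently small reals $\lambda_\delta$, some model with positive mechanisms has distribution*
$$\mu\cdot\sum_{\mathcal F}\ \prod_{\delta\in\mathcal F}\lambda_\delta\tau_\delta ,$$
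*where $\mathcal F$ ranges over the families of pairwise disjoint patterns, including the empty family.*

*Proof.* Choose a bidirected spanning tree of each pattern. For each tree edge, put a fresh uniform sign in the hidden variable of that edge. Let $s_{\delta,v}$ be the product of the signs of $\delta$ at $v$. Write $\lambda_\delta=\prod_{v\in\delta}\lambda_{\delta,v}$ with factors of equal modulus, and give $v$ the mechanism
$$\mu_v(v)\Big(1+\sum_{\delta\ni v}\lambda_{\delta,v}\,s_{\delta,v}\,\phi_{\delta,v}\Big).$$
This is positive and normalized. In the expansion of the product of the mechanisms, each node picks either 1 or one pattern. A term survives averaging over the signs exactly when, for every $\delta$, both or neither of the ends of each of its tree edges pick $\delta$. By connectedness, each pattern is then picked by all its members or by none. ∎

Let $\mathbf W=\mathbf X\cup\{Y\}$, let $U=An(\mathbf W)$ (including $\mathbf W$), and let $A=An(S)\cap\mathbf M$. A district $C$ of $U$ *reaches a set $V_1$ outside a set $V_2$* if there are districts $C=C_0,\dots,C_k$ of $U$ and variables $v_0,\dots,v_k\notin V_2$ with $v_i\in C_i^+\cap C_{i+1}^+$ for $i<k$ and $v_k\in C_k^+\cap V_1$.

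**Definition 2.** A district of $U$ is *critical* if it reaches $Y$ outside $\mathbf X$ and reaches $\mathbf W$ outside $\mathbf T$.

**Definition 3.** Let $C$ be a district of $U$.

- *Case $A\cap\mathbf T=\emptyset$.* $C$ is *exposed* if a member of $C$ has a bidirected edge to $An(S)\setminus U$, or a member of $C\setminus\mathbf X$ has a child in $An(S)\setminus U$.
- *Case $A\subseteq\mathbf T$.* Start with $D=\mathbf M\cup\{S\}$. While $S\in D$, let $D'$ be the set of ancestors of $C\cup\{S\}$ in $G[D]$, and replace $D$ by the district of $D'$ containing $C$. Then $C$ is *exposed* if $D$ stabilizes with $S\in D$.

Both properties can be tested in polynomial time. In graph (1) the only critical district is $\{Y\}$. It is not exposed, since $D$ shrinks to $\{Y,Z,S\}$ and then to $\{Y\}$.

**Theorem 1.** *Suppose that $\mathbf T$ contains all or none of the measured ancestors of $S$. Then $P(y|\mathbf x)$ is s-recoverable if and only if no critical district is exposed.*

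*Proof of sufficiency.* We have $P(\mathbf w)=\sum_{U\setminus\mathbf W}\prod_C Q[C]$. The districts that do not reach $Y$ outside $\mathbf X$ contribute a function of $\mathbf x$, which cancels in $P(y|\mathbf x)$.

Link two districts if their sets $C^+$ share a variable outside $\mathbf T$, and call the resulting components *groups*. Consider the group of a non-critical district that reaches $Y$ outside $\mathbf X$. Its variables outside $\mathbf T$ are not in $\mathbf W$, so all its districts reach $Y$ outside $\mathbf X$. These variables occur in no other factor and can be summed out. The result is the $Q$-factor of a union of districts of the latent projection of $G[U]$ onto $\mathbf T\cap U$. By (Q3), $P(\mathbf T)$ determines it.

It remains to determine the product of the critical factors, up to a function of $\mathbf x$.

*Case $A\cap\mathbf T=\emptyset$.* Each critical $C$ is a district of $U\cup An(S)$. Order $An(S)$ first. By (Q3), $Q[C]$ equals $Q[C\cap A]$ times conditionals of the biased distribution.

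Let $\Phi$ be the product of $Q[C\cap A]$ over critical $C$. Let $N$ be the set of variables outside $\mathbf X$ in the corresponding sets $(C\cap A)^+$. A variable of $N$ lies outside $\mathbf T\cup\mathbf X$, so its district and the districts of its children in $U$ are critical. In particular it has no child in $An(S)\setminus U$. By (Q1), $P(A|S=1)$ is therefore $\Phi$ times a factor free of $N$. This determines $\Phi/\sum_N\Phi$, whose denominator depends only on $\mathbf x$.

*Case $A\subseteq\mathbf T$.* Run the procedure of Definition 3 for a critical $C$. Let $A_D$ be the set of proper ancestors of $S$ in $G[D]$. We claim that, while $S\in D$, the data determine $Q[A_D]$, and determine $Q[D]$ up to a constant. This holds initially.

In one step, (Q2) gives $Q[D']$ up to a constant. For each district $E$ of $D'$, the set $E\cap A_D$ is a union of districts of $A_D$, so $Q[E\cap A_D]$ is determined. If $S\notin E$, then (Q3), with $A_D\cup\{S\}$ ordered first, determines $Q[E]$. If $S\in E$, dividing by the other districts gives $Q[E]$ up to a constant, and (Q2) gives $Q[A_E]$ from $Q[E\cap A_D]$. This proves the claim.

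Since $C$ is not exposed, we eventually obtain $Q[E]$ for some $E\supseteq C$ with $S\notin E$. Now $E\cap U$ is ancestral in $G[E]$ and has $C$ as a district. So $Q[C]$ is determined.

*Proof of necessity.* Let $C$ be critical and exposed. Variables will be tuples of signs, $\mu$ is uniform, and unused variables are independent coins.

Give each $v\in U$ a sign $\hat v$, and let each node of $U\setminus\mathbf W$ choose a child in $U$. Make each district of $U$ a pattern, in which the factor of $v$ is $\hat v$ times the signs of the nodes that chose $v$.

Next take the two sequences witnessing that $C$ is critical, each without repeated districts. For each $v_i$ in each sequence, add a fresh *key* sign to $v_i$. Multiply the patterns of $C_i$ and $C_{i+1}$ by this key (only that of $C_k$ if $i=k$), through the factor of $v_i$ or of one of its children. Consider the densities
$$p_\lambda=(1+\lambda\tau_C)\prod_{C'\ne C}(1+\epsilon\tau_{C'}).$$

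Any product of $\tau$'s that includes $\tau_C$ has an uncancelled key outside $\mathbf T$, and another outside $\mathbf X$. So the marginals on $\mathbf T$ and on $\mathbf X$ do not depend on $\lambda$. A nonempty product of $\tau$'s has $\mu$-mean zero, because the sign of its last node occurs once. Hence the product of all the $\tau$'s, which is a function of $\mathbf W$, has $p_\lambda$-mean equal to $\lambda$ times a power of $\epsilon$. Different values of $\lambda$ therefore give different $P(y|\mathbf x)$. We now realize two values with the same biased data.

*Case $A\cap\mathbf T=\emptyset$.* Put a new uniform sign $\beta$ in the hidden variable, or in the member of $C\setminus\mathbf X$, that witnesses exposure. Give the pattern of $C$ the coefficient $\epsilon\beta$. Pass noisy copies of $\beta$ to $S$ along a directed path in $An(S)\setminus U$. This is the first model.

Conditioning on $S=1$ changes only the Markov chain on this path. The conditioned law, with $S$ replaced by an independent coin, is thus a second model with the same biased data. The chain avoids $\mathbf T\cup\mathbf X$. The other signs have density $p_\lambda$ with $\lambda=\epsilon E[\beta]$, which vanishes only in the first model.

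*Case $A\subseteq\mathbf T$.* The final set $D$ is bidirected-connected, and each node of $D\setminus(C\cup\{S\})$ has a child in $D$. Give each such node a new sign. Treat that sign as a separate node with the same adjacencies, merged back after Lemma 1 is applied.

Form one more pattern on $C$, these new signs, and $S$. Members of $C$ keep their factors, each new sign has itself as factor, and $S$ has the factor $s=2S-1$. Cancel each new sign by also multiplying it into the factor of one child. This pattern has product $s\tau_C$ and meets only the pattern of $C$. Lemma 1 gives the density
$$(1+\lambda\tau_C+\kappa s\tau_C)\prod_{C'\ne C}(1+\epsilon\tau_{C'}).$$
The choices $(\lambda,\kappa)=(\epsilon,0)$ and $(0,\epsilon)$ agree at $S=1$, and their population densities are $p_\epsilon$ and $p_0$. ∎

## Recoverability with All but One of the Causes of Selection

We now remove a single ancestor of $S$ from the external data. The instances below have $\mathbf X\subseteq\mathbf T$ and $Y\notin\mathbf T$, as in BTP's Theorem 4.

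**Theorem 2.** *It is undecidable whether $P(y|\mathbf x)$ is s-recoverable. This holds even when $|\mathbf X|=2$ and $\mathbf X\subseteq\mathbf T=\mathbf M\setminus\{H,Y\}$, where $H$ is an unconfounded root and $Y$ is childless.*

From a deterministic Turing machine with blank input, we compute an instance that is recoverable if the machine accepts and not recoverable if it rejects. Two models with the same data will differ by one likelihood ratio at each parent of $S$. The graph allows these ratios to be switched on and off according to certain rules, without affecting the query. The rules force identities between matrices, and the query is read from a trace.

### A word problem

**Lemma 2.** *From the machine one can compute a finite alphabet $\Sigma\ni0,1$ and finitely many relations, each of the form $qu=q'u$ or $uq=uq'$ with letters $u$ and $q\ne q'$, such that:*

*(a) if the machine accepts, the words $1^k$ and $0^k$ are equivalent for all large $k$;*

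*(b) if it rejects, there are real square matrices $N(q)$ satisfying the relations, with $N(0)=0$ and $\operatorname{tr}N(1)^3=1$.*

*Proof.* Use a one-way tape with alphabet $\Gamma\not\ni0,1$, blank $\square\in\Gamma$, and a left marker $\triangleright\notin\Gamma$. The machine starts on $\triangleright$ in state $s_0$. It preserves $\triangleright$, moves right from it, and writes it nowhere else. A *configuration* is a word of $\triangleright\Gamma^*\triangleleft$ in which one letter $\gamma$ is replaced by a pair $(s,\gamma)$, with $s$ a state. Begin with these relations:

- $11=(s_0,\triangleright)\triangleleft$;
- $(s,\gamma)u=\gamma'(s',u)$ for each right-moving instruction and $u\in\Gamma\cup\{\triangleleft\}$;
- $u(s,\gamma)=(s',u)\gamma'$ for each left-moving instruction and $u\in\Gamma\cup\{\triangleright\}$;
- $(s,\triangleleft)1=(s,\square)\triangleleft$ for non-halting $s$;
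- $(s_{\rm acc},\gamma)u=0u$ and $0u=00=u0$, for all $\gamma$ and all letters $u$.

Simulating an accepting run inside $1^k$ gives (a).

Suppose that the run rejects, and let $\mathcal C$ be the set of configurations that evolve into its final configuration. Evolution is deterministic and never shortens a configuration. So $\mathcal C$ is finite, is closed under forward and backward steps, and contains no accepting state.

Membership in the regular language $\mathcal L=(\{1\}\cup\mathcal C)^*$ is preserved by each relation in both directions. The first relation exchanges whole factors. The next three perform one step on one configuration, possibly absorbing or releasing a 1. The sides of the remaining relations never occur in $\mathcal L$.

Let $N_0(q)$ be the transition matrices of the minimal automaton of $\mathcal L$, with the dead state deleted. They satisfy the relations, and $N_0(0)=0$. Reading 1 fixes the initial state and leads to no other live state, so $\operatorname{tr}N_0(1)^3=1$.

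Finally, replace each relation $r:q_1q_2=q_3q_4$ by the following, with new letters $r_1,r_2,r_3$:
$$q_1q_2=r_1q_2=r_1r_2=r_3r_2=r_3q_4=q_3q_4. \tag{2}$$
These have the required form and preserve (a).

For (b), let the letters $r_1,r_3$ emit themselves as *tokens*, and let all other letters emit $*$. Given an incoming token, an old letter means itself, $r_1$ means $q_1$, and $r_3$ means $q_3$. The letter $r_2$ means $q_2$ after token $r_1$, means $q_4$ after token $r_3$, and means 0 otherwise. Define $N(q)$ as a block matrix indexed by tokens. Its $(a,a')$ block is $N_0$ of the meaning of $q$ after $a$ if $q$ emits $a'$, and is zero otherwise.

All six words in (2) have block $N_0(q_1)N_0(q_2)$ when $a'=*$, and zero blocks elsewhere. The conditions on $N(0)$ and $N(1)$ persist. ∎

### The graph

There are three *cells* $j\in\mathbb Z/3$, three *outcomes* $O_j$ and three *wires* $Z_j$. Cell $j$ lies between $Z_j$ and $Z_{j+1}$. Outcomes and wires are called *base* variables.

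Cell $j$ has a set $B_j$ of *switches*: one named $g$, two named $e_q,d_q$ for each letter $q$, and one named $p_r$ for each relation $r$. Superscripts name the cell when needed. Two further switches $m,n$ are *markers*. Let $B$ be the set of all switches, and put
$$F=\{n\}\cup\bigcup_j\{g^j,e_1^j,d_1^j\}.$$

A *rule* is a triple $(c,K,\Delta)$, where $c\in B$, $K\subseteq B\setminus\{c\}$, and $\Delta$ is a set of wires. It *applies* at $I\subseteq B\setminus\{c\}$ if $K\subseteq I$ or $K\cap I=\emptyset$. Rules R1–R4 below are taken in every cell $j$.

| Rule | $c$ | $K$ | $\Delta$ |
|---|---|---|---|
| R1 | $g$ or $e_0$ | $\{m\}\cup (B_j\setminus\{g,e_0\})$ | $\emptyset$ |
| R2 | $d_q$, or $p_r$ where $r$ exchanges $q$ | $\{m\}\cup (B_j\setminus\{g,e_q,c\})$ | $\emptyset$ |
| R3 | $e_{q'}$ | $\{g,p_r,e_q,g^{j'},d_u^{j'}\}$ | the wire between $j$ and $j'$ |
| R4 | $e_q$ | $\{g,p_r,p_{r'}\}$, $r\ne r'$ | $\emptyset$ |
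| R5 | $n$ | $B\setminus F$ | $\emptyset$ |
| R6 | any $c\notin F$ | $F$ | all wires |

In R3, the relation $r$ exchanges $q$ and $q'$ (taken in either order) beside the letter $u$. Here $j'=j+1$ if $u$ is on the right, and $j'=j-1$ otherwise.

A set $J\subseteq B$ *opens* $(c,v)$, for a base variable $v$, if $c\in J$ and $J$ meets $K$ in every rule $(c,K,\Delta)$ with $v\notin\Delta$.

We define a graph $G^-$. Each switch or base variable $a$ has a *connector* $W_a$, with $a\leftrightarrow W_a$. A *chain from $a$ to $v$ with word $b_1\cdots b_l$* consists of new nodes $t_i$, called *gates*, and the edges
$$W_a\leftrightarrow t_1\leftrightarrow\cdots\leftrightarrow t_l\leftrightarrow v,\qquad t_i\to b_i .$$
Include the following chains.

1. For each $J\subseteq B_j$ opening $(c,O_j)$: a chain from $c$ to $O_j$ whose word lists $J$.
2. For each $J=\{b_1,\dots,b_l\}$ that contains a marker and opens $(c,v)$: a chain from $c$ to $v$ with word $k\,b_1\,k\cdots k\,b_l\,k$, where $k$ is a marker in $J$.
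3. For each base variable $a$, outcome $O_j$ and marker $k$: a chain from $a$ to $O_j$ with word $k$.

Add $Z_j\to g^j\leftarrow Z_{j+1}$ and $O_2\to O_1\leftarrow O_3$. Add an arrow from every connector to every outcome, and from every switch to $S$.

All these variables are in the biased sample. The external set $\mathbf T^-$ consists of the wires, gates and connectors. The query is $P(o_1|o_2,o_3)$.

### Acceptance gives recoverability

**Lemma 3.** *If the machine accepts, the query is s-recoverable in $G^-$.*

*Proof.* Let $P_1,P_2$ agree on the data, and let $R$ be the set of wires and gates. The ratio $P_2/P_1$ on the measured variables depends only on the parents $B$ of $S$. In the ancestral set $B\cup R$ each switch is its own district, and $P_1(R)=P_2(R)$. Hence
$$P_2=P_1\prod_{b\in B}\rho_b,\qquad \rho_b=\frac{P_2(b|pa_b)}{P_1(b|pa_b)}.$$
For $I\subseteq B$, define the measure $P_I=P_1\prod_{b\in I}\rho_b=P_2\prod_{b\notin I}\rho_b^{-1}$.

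In the ancestral set $B\cup R\cup\{W_c\}$, each switch other than $c$ is still a childless district. Summing these out and using $P_1(R,W_c)=P_2(R,W_c)$ gives
$$E_1[\rho_c\mid R,W_c]=1. \tag{3}$$

*Step 1. If $(c,K,\Delta)$ applies at $I$, then $P_I$ and $P_{I\cup\{c\}}$ have the same marginal on the outcomes, the connectors and the wires outside $\Delta$.*

Suppose that $K\cap I=\emptyset$. Let $V$ consist of the variables just listed, the switches $I\cup\{c\}$, and the gates pointing to those switches. This set is ancestral, because the children of the wires in $\Delta$ lie in $K$.

Every chain from $c$ either ends in $\Delta$ or has a gate pointing into $K$, so it is broken in $G^-[V]$. Thus the district of $c$ in $V$, together with its parents, lies in $\{c,W_c\}\cup R$. A childless node of an ancestral set depends on the rest of that set only through its district and the parents of that district (Richardson 2003). So (3) gives $E_1[\rho_c\mid V\setminus\{c\}]=1$. Since $\prod_{b\in I}\rho_b$ is a function of $V\setminus\{c\}$, the marginals agree.

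If $K\subseteq I$, use the same argument with $P_2$, the ratios $\rho_b^{-1}$ and the set $B\setminus(I\cup\{c\})$.

*Step 2. Fix values $o,w$ of the outcomes and connectors. There are entrywise positive matrices $L_j(\cdot)$ such that, for every $I$ without markers,*
$$P_I(o,w,z)=\prod_j L_j(I\cap B_j)[z_j,z_{j+1}]. \tag{4}$$

Delete $S$, the markers and the gates pointing to markers. What remains is ancestral. Let block $j$ consist of $O_j$, $Z_j$, $B_j$, their connectors, and the gates pointing into $B_j$. Put $W_m$ and $W_n$ in block 1.

Every bidirected edge of a chain of type 2 or 3 has been deleted, so no bidirected edge joins two blocks. The outside parents of block $j$ are connectors, outcomes and $Z_{j+1}$. Apply (Q1) to $P_1$, multiply by the ratios, and sum out the switches and gates block by block. This gives (4).

*Step 3. The traces agree.* By Step 1 and positivity, R1 and R2 preserve $L_j$. Likewise R3 preserves the matrix product of the two cells that share its wire.

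Put $L_j\langle q\rangle=L_j(\{g,e_q\})$. By R1, $L_j(\emptyset)=L_j\langle0\rangle$. By R2, adding $d_q$, or a switch $p_r$ whose relation exchanges $q$, does not change $L_j\langle q\rangle$. With the neighbouring cell at $\{g,e_u,d_u\}$, two uses of R3 lead from $\{g,e_q,p_r\}$ to $\{g,e_{q'},p_r\}$. So every relation $q_1q_2=q_3q_4$ gives, for every $j$,
$$L_j\langle q_1\rangle L_{j+1}\langle q_2\rangle=L_j\langle q_3\rangle L_{j+1}\langle q_4\rangle .$$

Let $\Lambda_q=L_1\langle q\rangle L_2\langle q\rangle L_3\langle q\rangle$. By Lemma 2(a), $\Lambda_0^k=\Lambda_1^k$ for all large $k$. The two matrices therefore agree on the common image of such a power, and both are nilpotent on the quotient by that image. So their traces are equal, and
$$P_1(o,w)=\operatorname{tr}\Lambda_0=\operatorname{tr}\Lambda_1=P_{F\setminus\{n\}}(o,w)=P_F(o,w)=P_B(o,w)=P_2(o,w).$$
The fourth equality uses R5, and the fifth uses R6 repeatedly. ∎

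### Rejection gives a counterexample

Suppose that the machine rejects, and take the matrices of Lemma 2(b). For $I\subseteq B$, define $N_j(I)$ from $I\cap B_j$ as follows.

- It is $N(q)$ on $\{g,e_q\}$, on $\{g,e_q,d_q\}$, and on $\{g,e_q,p_r\}$ when $r$ exchanges $q$.
- It is a fixed one of $N(q),N(q')$ on $\{g,e_q,e_{q'},p_r\}$ when $r$ exchanges $q$ and $q'$.
- It is zero otherwise.

A cell is *jammed* if $I$ contains its switches $g,d_1$ and one of its switches outside $\{g,e_1,d_1\}$. A jammed cell has matrix zero. Let $\operatorname{jam}(I)$ be 1 if $n\in I$ and some cell is jammed, and 0 otherwise.

Let each wire be a tuple of signs, long enough to have distinct nonconstant characters (products of coordinates) $\chi_i$ indexed by the rows of $N$. All other measured variables are single signs. Put $\omega=\epsilon^3o_1o_2o_3$ and
$$f_j=\epsilon\,o_j\sum_{i,l}N_j(I)[i,l]\,\chi_i(z_j)\chi_l(z_{j+1}).$$
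For $m\notin I$, $\alpha\in\{0,1\}$ and $\sigma=1-2\alpha$, let
$$\Theta_I^\alpha=(1+\alpha\omega+\sigma f_1)(1+f_2)(1+f_3)+\sigma\omega\operatorname{jam}(I).$$
Set $\Psi_I=\Theta^0_I$ if $m\notin I$, and $\Psi_I=\Theta^1_{B\setminus I}$ if $m\in I$. Then $\Psi_\emptyset=1$ and $\Psi_B=1+\omega$, and every $\Psi_I$ averages to 1 over the outcomes.

**Lemma 4.** *If $(c,K,\Delta)$ applies at $I$, then $\Psi_I$ and $\Psi_{I\cup\{c\}}$ have the same average over the wires in $\Delta$.*

*Proof.* The average of $\Theta^\alpha_I$ over all wires is $1+\omega(\alpha+\sigma\theta)$, where $\theta=\operatorname{tr}(N_1N_2N_3)+\operatorname{jam}(I)$. If $F\cap I=\emptyset$, then $\theta=0$. If $F\subseteq I$, then $\theta=1$, because either a cell is jammed or all three matrices equal $N(1)$. So $\Psi_I$ averages to 1 when $F\cap I=\emptyset$ and to $1+\omega$ when $F\subseteq I$, whether or not $m\in I$. This settles R6.

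The other rules have $c\ne m$, and applicability is symmetric under complementation. It therefore suffices to treat $\Theta^\alpha$ on sets omitting $m$.

Rules R1, R2 and R5 have $m\in K$, so $K\cap I=\emptyset$. Under R1 and R2, the cell keeps its matrix and is unjammed before and after. Under R5, no cell is jammed.

For R3 and R4 with $K\cap I=\emptyset$, the switch $g$ is absent and nothing changes. With $K\subseteq I$, the cell is jammed exactly when it contains $d_1$, so jamming does not change. Under R4 its matrix stays zero.

Under R3, either the matrix stays zero, or it lies in $\{N(q),N(q')\}$ before and after. The neighbour's matrix is $N(u)$ or zero, so the product of the two is unchanged. Averaging over the shared wire removes the terms that contain just one of $f_j,f_{j'}$. The terms containing both then depend on these matrices only through their product. ∎

**Lemma 5.** *If the machine rejects, there are positive models of $G^-$ that agree on the data and differ on the query. Once $O_1$ is summed out, their distributions on the measured variables are exchanged by negating all switches.*

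*Proof.* Let $\mu$ and $\nu$ be the product distributions under which each switch has mean $-1/2$ and $+1/2$ respectively, and all other variables are uniform. Put $x_b=b+1/2$, which has mean 0 under $\mu$ and mean 1 under $\nu$. Define
$$\Psi=\sum_{I\subseteq B}\Psi_I\prod_{b\in I}x_b\prod_{b\notin I}(1-x_b),\qquad P_1=\mu\Psi,\quad P_2=\nu\Psi .$$

Take selection probabilities proportional to $1/\mu$ and $1/\nu$, which depend only on the switches. The biased distributions then agree, and both marginals on $\mathbf T^-$ are uniform. The outcomes have densities $1$ and $1+\omega$, so the queries differ.

Negating the switches exchanges $\mu$ with $\nu$, and $x_b$ with $1-x_b$. Also $\Psi_I$ and $\Psi_{B\setminus I}$ have the same average over $o_1$. This proves the last assertion.

It remains to realize $P_1$ and $P_2$ in $G^-$ for small $\epsilon$. We treat $P_1$, keeping $\alpha$ general. The same argument gives $P_2$ on replacing $\mu,x_b,\Psi_I$ by $\nu,1-x_b,\Psi_{B\setminus I}$, which only interchanges the two values of $\alpha$.

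Expand $\Psi$ in monomials $x_J\chi$, where $x_J=\prod_{b\in J}x_b$ and $\chi$ is a character of the base variables. The coefficient of $x_J$ is
$$\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Psi_I. \tag{5}$$
Each nonconstant monomial that occurs has coefficient $O(\epsilon)$ and involves an outcome. The monomials without markers sum to
$$(1+\alpha\omega+\sigma\tilde f_1)(1+\tilde f_2)(1+\tilde f_3), \tag{6}$$
where $\tilde f_j$ is the multilinear extension of $f_j$ in the variables $x_b$, $b\in B_j$.

We build patterns for Lemma 1, each with a distinguished outcome, using these factors:

- a gate or connector has its own value;
- a switch $c$ has $x_c$ times those gates of the pattern that point to $c$;
- a base variable has its part of $\chi$, and the distinguished outcome also multiplies in all connectors of the pattern.

In every pattern below, each gate points to a switch of the pattern. So gates and connectors cancel from the product.

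*Local patterns.* Let $x_Jo_j\chi_i(z_j)\chi_l(z_{j+1})$ occur in $\tilde f_j$. Then $g\in J$, since $N_j$ vanishes without $g$. For each $c\in J$, the set $J$ opens $(c,O_j)$. Indeed, R3, R4 and R6 have $g\in K$. Rules R1 and R2 preserve $N_j$, so if $J$ missed their $K$, the terms $I$ and $I\cup\{c\}$ would cancel in the analogue of (5) for $f_j$.

Take the pattern consisting of $O_j$, $W_{O_j}$, and each $c\in J$ with its connector and its type 1 chain for $J$. The wires are not members. Their characters are multiplied into the factor of their child $g$. For $\alpha\omega$, take the pattern $\{O_1,W_{O_1}\}$, with $O_1$ reading its parents $O_2,O_3$.

*Global patterns.* Let $x_J\chi$ occur in $\Psi$, with a marker in $J$. We claim that for each $c\in J$ there is a variable $v_c$ of $\chi$ such that $J$ opens $(c,v_c)$. If $J$ meets $K$ in every rule for $c$, any variable of $\chi$ will do.

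Otherwise, among the rules for $c$ with $K\cap J=\emptyset$, one has its $\Delta$ contained in all the others. To see this, note that incomparable sets $\Delta$ can come only from two R3 rules with different relations. In that case an R4 rule, with $\Delta=\emptyset$, also has $K\cap J=\emptyset$. By Lemma 4, the sum (5) averages to zero over this least $\Delta$. So $\chi$ involves one of its wires, which serves as $v_c$.

Distinguish an outcome $O^*$ of $\chi$. The pattern consists of:

- the variables of $\chi$;
- the connectors of all six base variables, with their type 3 chains to $O^*$ for one marker in $J$;
- each $c\in J$, with its connector and its type 2 chain to $v_c$ for $J$.

This set is bidirected-connected, and its product is $x_J\chi$.

The local patterns of cell $j$ all contain $W_{O_j}$, and are disjoint from those of the other cells. Every global pattern contains all three of these connectors. A disjoint family therefore consists of one global pattern, or of at most one local pattern per cell. With the coefficients of the monomials as the $\lambda_\delta$, Lemma 1 yields (6) plus the monomials with markers, which is $\Psi$. ∎

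### Completing the reduction

*Proof of Theorem 2.* Obtain $G$ from $G^-$ by adding a root $H$ with arrows to all switches and to $S$. Put $Y=O_1$, $\mathbf X=\{O_2,O_3\}$ and $\mathbf T=\mathbf M\setminus\{H,Y\}$.

Suppose that the machine accepts, and take two models of $G$ with the same data. Conditioning on a value of $H$ gives two models of $G^-$ with the same biased distribution. It leaves the law of the outcomes and of $\mathbf T^-$ unchanged, since these are not descendants of $H$. By Lemma 3 the queries agree.

Suppose that the machine rejects, and take the models of Lemma 5. Let $H$ be a uniform sign, and let each switch record $Hb$ in place of $b$. The only child of a switch is $S$, which can compute $b$, so these are models of $G$. Their biased distributions agree and their queries differ. By the last assertion of Lemma 5, summing out $H$ and $O_1$ gives equal marginals on $\mathbf T$.

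No algorithm separates accepting from rejecting machines (Rogers 1967), so the theorem follows. ∎

**Corollary 1.** *The set of s-recoverable instances is $\Pi^0_1$-complete. Hence every sound proof system with mechanically checkable derivations misses some recoverable $P(y|\mathbf x)$.*

*Proof.* For fixed state spaces, the existence of a counterexample is a first-order sentence over the reals, and so is decidable (Tarski 1951). Trying all state spaces shows that non-recoverability is recursively enumerable.

Given a machine $\mathcal H$, the recursion theorem effectively provides a machine that runs $\mathcal H$ in parallel with this search, applied to its own instance. It rejects if $\mathcal H$ halts first, and accepts if a counterexample is found first. It cannot accept, since acceptance implies recoverability. So its instance is recoverable exactly when $\mathcal H$ never halts. ∎

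## Conclusions

Theorem 1 carries BTP's complete characterization over to external data that cover all or none of the measured ancestors of selection, with arbitrary hidden confounding and in polynomial time. Theorem 2 shows that omitting one such ancestor already rules out any complete algorithm, although the query involves no intervention. Corollary 1 rules out a complete calculus as well.

The impossibility relies on state spaces being unrestricted, as they are in BTP's definition. In our counterexamples, only three measured variables are non-binary. We leave open whether recoverability is decidable when the external data contain a bounded number of ancestors of selection.
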